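# The Size of Availability Models in Reservation Systems with Cancellations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the availability constraints of the multi-period/multi-knapsack problem, the offline problem of reservation systems with cancellations. For $M$ cancellations in $|B|\le M$ bins, the two models proposed earlier use $\Theta(M|B|)$ and $\Theta(M^2)$ inequalities per request type. The paper shows that the smallest exact linear model, with arbitrary auxiliary variables, has $\Theta(M\,\alpha(|B|))$ inequalities per type in the worst case, where $\alpha$ is the inverse Ackermann function. The upper bound is an application of classical range-query structures. The main contribution is the lower bound, which extends the inverse Ackermann barrier from semigroup computations to linear programs. It also holds with auxiliary integer variables, provided that the request counts enter only the right-hand sides, and do so affinely. As a consequence, the polytope of schedulable subsets of $n$ unit jobs with integer release dates and deadlines on one machine has worst-case extension complexity $\Theta(n\,\alpha(n))$.

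## 1 Introduction

Online stochastic algorithms solve one offline problem for every scenario they sample, which makes the size of the offline model a central concern. For reservation systems with cancellations, Van Hentenryck, Bent, Mercier, and Vergados [8] identified this problem as a multi-knapsack whose capacities increase over time. Their natural model $(IP_1)$ has a variable for each bin, period, and request type. Their improved model $(IP_2)$ aggregates these variables between successive cancellations of a bin, at the price of quadratically many availability constraints. They proved that the two models admit the same aggregated solutions.

This paper asks whether some model combines the linear number of variables of $(IP_2)$ with the linear number of availability constraints of $(IP_1)$. The answer is negative, but only barely: the optimal worst-case size exceeds linear by exactly the inverse Ackermann function of the number of bins.

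This function is familiar from interval sums in a semigroup, where upper bounds are due to Tarjan [7], Yao [10], and Alon and Schieber [1], and the offline lower bound is due to Chazelle and Rosenberg [2]. The upper bounds translate directly into a network model. The lower bound does not carry over to general models, because the barrier disappears as soon as more operations are available. Interval sums take linear time with subtraction, and interval minima take linear time with comparisons [3]. A linear program can both subtract and express minima.

The lower bound proved here applies to all linear programs. It starts from the factorization method of Yannakakis [9], and its instances adapt the recursion of [2]. The new ingredient is a counting argument that charges each part of the instance either to an inequality of its own or to a dimension of its own. Much larger lower bounds are known for other matroid polytopes [5, 6], but the polytopes considered here have almost linear formulations and call for a finer argument. We are not aware of any earlier superlinear lower bound for them.

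Section 2 defines the models and states the main result. Section 3 presents the network model, as well as two settings in which linear size is possible. Section 4 proves the lower bound, and Section 5 extends it to integer models and to scheduling.

## 2 Availability Constraints

### 2.1 The Multi-Period/Multi-Knapsack Problem

The problem features a set $B$ of bins and a set $K$ of request types, where type $k$ has size $c_k$ and reward $w_k$. There are $M$ cancellations at distinct times, each increasing the capacity of one bin. The sequence of these bins is the *cancellation pattern*.

The cancellations divide the horizon into $M+1$ *periods*, and $R_{m,k}$ requests of type $k$ arrive in period $m$. The cancellations of a single bin divide the horizon into the *windows* of that bin. Each window $W$ is an interval of periods during which its bin has a constant capacity $C_W$. There are $M+|B|$ windows in total.

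**The Aggregated Model.** Model $(IP_2)$ uses an integer variable $y_{W,k}\ge0$ for the number of requests of type $k$ that arrive during $W$ and go to the bin of $W$. It maximizes $\sum w_k\,y_{W,k}$ subject to

$$\sum_{k}\sum_{W'\preceq W}c_k\,y_{W',k}\le C_W\qquad\text{for each window }W,\tag{1}$$

$$\sum_{W\subseteq J}y_{W,k}\le\sum_{m\in J}R_{m,k}\qquad\text{for each type }k\text{ and interval }J\text{ of periods}.\tag{2}$$

Here $W'\preceq W$ means that $W'$ is $W$ or an earlier window of the same bin.

**The Availability Polytope.** Let $P(R)$ be the set of real vectors $y\ge0$ satisfying the availability constraints (2). By [8, Section 4.4], or by Horn's theorem [4], $y\in P(R)$ if and only if there exists $x\ge0$ with

$$y_{W,k}=\sum_{m\in W}x_{W,m,k},\qquad\sum_{W\ni m}x_{W,m,k}\le R_{m,k}.\tag{3}$$

System (3) is the availability part of $(IP_1)$. It is a transportation problem, so $P(R)$ has integer vertices. The definition of $P(R)$ and these facts apply to any family of intervals, whether or not it comes from a cancellation pattern.

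### 2.2 Models and Their Size

**Definition 1 (Linear Model).** A linear model of a polytope $P$ is a system of linear equations and inequalities in real variables $(y,z)$ whose solutions project onto $P$. Its *size* is its number of inequalities, including variable bounds. The smallest size is the *extension complexity* of $P$.

**Definition 2 (Uniform Integer Model).** A uniform integer model for a cancellation pattern is a rational system of linear equations and inequalities in $(y,z,R)$, with integrality requirements on some coordinates of $z$. For all integer vectors $y$ and $R$ with $R\ge0$, it must have a solution $z$ if and only if $y\in P(R)$. Its size is its number of inequalities.

A linear model may depend on $R$ arbitrarily but must describe $P(R)$ exactly. A uniform integer model may have a weak relaxation but receives $R$ through its right-hand sides. Systems (2) and (3) are models of both kinds.

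**The Inverse Ackermann Function.** Let $A_0(x)=x+1$ and $A_{i+1}(x)=A_i^{(x)}(x)$, where the superscript denotes iteration. Thus $A_1(x)=2x$ and $A_2(x)=x2^x$. For $q\ge n\ge1$, define

$$\alpha(q,n)=\min\{i\ge1: A_i(\lfloor q/n\rfloor+3)\ge n\},\qquad\alpha(n)=\alpha(n,n).$$

The usual definitions agree with this one up to an additive constant.

**Theorem 1.** *Let $M\ge|B|\ge3$.*

(a) *For every cancellation pattern and every $R$, the polytope $P(R)$ has a linear model with $O(|K|M\alpha(|B|))$ variables, constraints, and nonzero coefficients. This model can be built in polynomial time and is also a uniform integer model.*

(b) *There exist a cancellation pattern and counts $R_{m,k}\in\{0,1\}$ for which every linear model of $P(R)$ has size at least $|K|M\alpha(|B|)/222$.*

(c) *The same lower bound holds for every uniform integer model for that pattern.*

For sufficiently large capacities, constraints (1) are redundant. Part (b) therefore also applies to the linear relaxation of the whole model $(IP_2)$ and to the convex hull of its solutions.

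## 3 A Network Model

System (3) connects each window directly to each of its periods. The network model lets the windows share these connections. Write $[n]=\{1,\dots,n\}$. A *union scheme* on $[n]$ is a sequence of sets that starts with the singletons and in which every later set is the union of two earlier ones. We use the following known result.

**Theorem 2 ([1, 7, 10]).** *For $q\ge n$, every family of at most $q$ intervals of $[n]$ is contained in a union scheme with $O(q\,\alpha(q,n))$ unions, which can be built in polynomial time.*

*Proof of Theorem 1(a).* Cut the periods into at most $2M/|B|$ *chunks* of $|B|$ consecutive periods, the last chunk being possibly shorter. A *piece* is a nonempty intersection of a window with a chunk. A chunk has fewer than $2|B|$ pieces: one for each bin, plus one for each cancellation inside the chunk. By Theorem 2, these pieces belong to a union scheme with $O(|B|\alpha(|B|))$ unions.

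Create a node for each window and for each set in these schemes. Add arcs from each window to its pieces and from each union to its two constituents. The network is acyclic and has $O(M\alpha(|B|))$ arcs. A window $W$ reaches the singleton $\{m\}$ exactly when $m\in W$.

For each type $k$, the model has a nonnegative flow variable on each arc. The flow leaving $W$ equals $y_{W,k}$, flow is conserved at the unions, and the flow entering $\{m\}$ is at most $R_{m,k}$. Decomposing such a flow into paths gives a solution of (3). Conversely, a solution of (3) gives a flow by routing $x_{W,m,k}$ along any path from $W$ to $\{m\}$. The counts appear only as right-hand sides. □

Two observations delimit the lower bound of the next section.

**Random Cancellations.** The superlinear factor is a worst-case phenomenon.

**Proposition 1.** *If $M\ge|B|$ and the cancellations choose their bins independently and uniformly, then $P(R)$ has a linear model of expected size $O(|K|M)$.*

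*Proof.* Use the same network with different union schemes. Cut each chunk into blocks of $\ell=\lfloor\sqrt{|B|}\rfloor$ periods, the last being possibly shorter. All prefixes and suffixes of blocks, and all runs of consecutive blocks, take $O(|B|)$ unions per chunk. Each piece is a union of at most three of these sets, unless it lies inside a block and touches neither end.

An exceptional piece takes fewer than $\ell$ unions. It is a whole window, opened by a cancellation whose bin recurs among the next $\ell$ cancellations. For each cancellation, this happens with probability at most $\ell/|B|$. The expected additional cost is thus at most $M\ell^2/|B|\le M$. □

**Preserving Only the Optimal Value.** Exactness is also essential.

**Proposition 2.** *The optimal value of $(IP_2)$ is unchanged if (2) is imposed only for the $M+1$ intervals $J$ that contain the last period.*

*Proof.* These constraints are Hall's conditions for matching the units of the variables $y_{W,k}$ to distinct requests of type $k$ arriving during *or after* $W$. Given such a matching, move each unit to the window of the same bin in which its request arrives. The new vector satisfies (3) and has the same reward. Units only move forward in time, so no left-hand side of (1) increases. □

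This shortcut changes the feasible set, and it may fail when rewards or side constraints depend on the windows. Theorem 1 concerns models that, like those of [8], remain valid under such changes.

## 4 The Lower Bound

For a family $\mathcal I$ of intervals of $[n]$, let $P_{\mathcal I}$ be the availability polytope with one type and one request in each of $n$ periods. Its windows are the members of $\mathcal I$, with variables $y_I$, together with the $n$ singletons, with variables $y_m$. In this section, periods are called *points*, intervals are nonempty, $(a,b]$ denotes $\{a+1,\dots,b\}$, and $\mathbf 1[\cdot]$ is the indicator of a condition.

### 4.1 From Models to Factorizations

The first step is the standard argument of [9].

**Lemma 1.** *Let $P\subseteq P_{\mathcal I}$ be a polytope containing all 0/1 points of $P_{\mathcal I}$. If $P$ has a linear model of size $N$, there exist nonnegative vectors $f(I,m),g(J)\in\mathbb R^N$ such that*

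$$\langle f(I,m),g(J)\rangle=\mathbf 1[m\in J]-\mathbf 1[I\subseteq J]\tag{4}$$

*for all $m\in I\in\mathcal I$ and all intervals $J\subseteq[n]$.*

*Proof.* Consider the solution in which every singleton receives its own request. It makes all constraints (2) tight. Transferring request $m$ from its singleton to $I$ gives another 0/1 solution, whose slack in the constraint for $J$ is the right-hand side of (4). Extend this solution to the model, and let $f(I,m)$ be the vector of slacks of the model's $N$ inequalities.

The constraint for $J$ is valid for the model and tight at some solution. By linear programming duality, its slack at every solution is a fixed nonnegative combination of the $N$ slacks. Let $g(J)$ be the vector of multipliers. □

Since the vectors are nonnegative, (4) implies:

$$\text{if }m\notin J\text{ or }I\subseteq J,\text{ then }f(I,m)\text{ and }g(J)\text{ have disjoint supports.}\tag{5}$$

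### 4.2 Combs

The matrix (4) has rank at most $n+|\mathcal I|$, so rank alone counts each interval only once. The following structure makes it possible to count the same interval many times.

**Definition 3 (Comb).** A comb of *width* $p\ge1$ consists of *teeth*

$$0\le m_0<m_1<\dots<m_p<m_{p+1}\le n$$

and intervals $I_1,\dots,I_p\in\mathcal I$ such that $I_i$ starts in $(m_{i-1},m_i]$ and ends in $(m_p,m_{p+1}]$. Its *body* is $(m_0,m_p]$ and its *span* is $(m_0,m_{p+1}]$.

Observe that $I_i$ contains $m_i$ and is contained in the span, but not in the body.

**Definition 4 (Admissible Sequence).** A sequence of combs is admissible if, whenever $Y$ precedes $X$, one of the following holds:

- **A:** the body of $Y$ contains the span of $X$;
- **B:** the body of $Y$ contains no tooth of $X$.

**Lemma 2.** *If $\mathcal I$ has an admissible sequence of total width $T$, then every nonnegative factorization (4) satisfies $N\ge T/2$.*

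*Proof.* The proof associates with each comb $X$ of width $p$ a set $Q_X\subseteq[N]$ and a subspace $V_X\subseteq\mathbb R^N$ such that

$$|Q_X|+\dim V_X\ge p.\tag{6}$$

It then shows that the sets are pairwise disjoint and that the sum of the subspaces is direct. Summing (6) over the combs gives $2N\ge T$.

*The sets and the subspaces.* Let $D$ be the body of $X$ and define

$$\mathrm{In}(X)=\{r: g_r(J)>0\text{ for some }J\subseteq D\},$$
$$\mathrm{Out}(X)=\{r: g_r(J)>0\text{ for some }J\supseteq D\}.$$

For $1\le i\le p$, obtain $v_i$ from $f(I_i,m_i)$ by setting to zero the coordinates outside $\mathrm{In}(X)$. Let $Q_X$ be the set of coordinates in $\mathrm{Out}(X)$ on which some $v_i$ is nonzero. Note that $Q_X\subseteq\mathrm{In}(X)\cap\mathrm{Out}(X)$. Let $V_X$ consist of the linear combinations of $v_1,\dots,v_p$ that vanish on $Q_X$.

For $J\subseteq D$, the vector $g(J)$ is supported on $\mathrm{In}(X)$, and $I_i\not\subseteq J$. Hence

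$$\langle v_i,g(J)\rangle=\mathbf 1[m_i\in J]\qquad(J\subseteq D).\tag{7}$$

For $1\le j\le p$, define the *test vector*

$$h_j=g\big((m_{j-1},m_p]\big)+g\big((m_p,m_{p+1}]\big)-g\big((m_{j-1},m_{p+1}]\big).\tag{8}$$

By (7), the product of $v_i$ with the first term is $\mathbf 1[i\ge j]$. The other two products vanish by (5). Indeed, the second interval misses $m_i$, and the third misses $m_i$ when $i<j$ and contains $I_i$ when $i\ge j$. As a consequence,

$$\langle v_i,h_j\rangle=\mathbf 1[i\ge j].$$

This matrix is nonsingular, so the $v_i$ are linearly independent and (6) follows. Moreover, every $v\in V_X$ has three properties.

(i) If $v$ is orthogonal to all test vectors of $X$, then $v=0$. This follows from the same nonsingularity.

(ii) If an interval $J\subseteq D$ is the disjoint union of intervals $J_1$ and $J_2$, then $\langle v,g(J_1)+g(J_2)-g(J)\rangle=0$. This follows from (7).

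(iii) If $J$ contains $D$ or is disjoint from $D$, then $\langle v,g(J)\rangle=0$. In the first case, $g(J)$ is supported on $\mathrm{Out}(X)$, where $v$ vanishes. In the second case, $J$ contains none of $m_1,\dots,m_p$ and (5) applies.

*Two combs.* Let $Y$ precede $X$ and let $D_Y$ be its body. We claim that $Q_X\cap Q_Y=\emptyset$ and that $V_Y$ is orthogonal to the test vectors of $X$. Recall that any $r\in Q_X$ satisfies $f_r(I_i,m_i)>0$ for some interval $I_i$ of $X$. There are two cases.

**Case A.** Every $J\supseteq D_Y$ contains $I_i$, so $g_r(J)=0$ by (5). Hence $r\notin\mathrm{Out}(Y)$ and $r\notin Q_Y$. The three intervals in (8) lie in $D_Y$, so the orthogonality follows from property (ii) for $Y$.

**Case B.** Every $J\subseteq D_Y$ misses $m_i$, so $g_r(J)=0$ by (5). Hence $r\notin\mathrm{In}(Y)$ and $r\notin Q_Y$. Each interval in (8) has the form $(u,u']$ for teeth $u,u'$ of $X$. An interval meeting both $(u,u']$ and its complement contains $u$ or $u'$. Therefore $(u,u']$ either contains $D_Y$ or is disjoint from it, and the orthogonality follows from property (iii) for $Y$.

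*The sum is direct.* Suppose that $\sum_X u_X=0$, where the vectors $u_X\in V_X$ are not all zero. Let $X$ be the last comb with $u_X\ne0$. All earlier terms are orthogonal to the test vectors of $X$, and hence so is $u_X$. This contradicts (i). □

### 4.3 The Hard Instances

We now build families that have a long admissible sequence but few points and intervals. The recursion is adapted from [2].

An instance $H(t,d)$ is a sequence of points, some of which are *sources*, together with a family of intervals. Every interval starts at a source, and exactly $d$ intervals start at each source. Let $s(t,d)$ be the number of sources. Figure 1 defines the instances for $t,d\ge0$ with $(t,d)\ne(0,0)$. Intervals are specified by their endpoints, so they absorb any points inserted between them.

```
H(t,d)
1  if t = 0 then
2     return d sources followed by d other points, with all
             d*d intervals from a source to a non-source;
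3  if d = 0 then
4     return four sources and no interval;
5  a <- s(t,d-1);
6  start from H(t-1,a), called the skeleton;
7  for each source x of the skeleton do
8     insert a copy of H(t,d-1) immediately before x;
9     extend the a skeleton intervals starting at x to the left,
         so that one starts at each source of this copy;
10 return the result, whose sources are those of the copies;
```

*Figure 1: The Construction of the Hard Instances.*

**Lemma 3.** *$H(t,d)$ has an admissible sequence of total width $t\,d\,s(t,d)$.*

*Proof.* By induction on $t$ and then on $d$. The base cases use the empty sequence. Otherwise, let $a=s(t,d-1)$ and $b=s(t-1,a)$, so that there are $b$ copies and $s(t,d)=ab$. The sequence has three parts, in the following order.

1. *One new comb of width $a$ for each copy.* Its tooth $m_0$ is the position just before the copy. Its teeth $m_1,\dots,m_{a-1}$ are the first $a-1$ sources of the copy, $m_a$ is the last point of the copy, and $m_{a+1}$ is the last point of $H(t,d)$. Its intervals are those extended in line 9, and its body is the entire copy.

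2. *The sequences of the copies*, one after another, translated to their positions.

3. *The sequence of the skeleton.* Each tooth stays at its skeleton point, and a tooth at 0 stays at 0. These are still combs, since line 9 moves no endpoint past another skeleton point.

It remains to check admissibility. A comb in the first two parts has its body inside its own copy. Each of its teeth lies in that copy, is a skeleton point, or is 0. Condition B therefore holds between combs of different copies. It also holds when $Y$ belongs to a copy and $X$ to the skeleton.

Condition A holds between the new comb of a copy and the other combs of that copy. The remaining pairs come from one recursive sequence. They remain admissible, since both conditions depend only on the relative order of the teeth.

The total width is $ab+b\,t(d-1)a+(t-1)ab=t\,d\,ab$. □

**Lemma 4.** *$H(t,d)$ has at most $2s(t,d)$ points. For $t,d\ge1$, this number is at most $A_{2t+2}(d+3)$.*

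*Proof.* The recurrence $s(t,d)=a\,s(t-1,a)$ gives $s(t,d)\ge4^{d+1}$ for $t\ge1$. Let $\rho(t,d)$ be the number of non-sources per source, so that $\rho(0,d)=1$ and $\rho(t,0)=0$. By induction on $t$, the skeleton has at most $2b$ points, where $b=s(t-1,a)$. Hence

$$\rho(t,d)\le\rho(t,d-1)+\frac2{s(t,d-1)}\le\sum_{j\ge1}\frac2{4^j}<1,$$

which proves the first claim.

For the second claim, let $G_t(x)=x\,s(t,x)$, so that $s(t,d)=G_{t-1}^{(d)}(4)$. We show by induction on $t$ that $G_t(x)\le A_{2t+2}(x)$ for $x\ge4$. The base case is $x^2\le x2^x$. For $t\ge1$, the induction hypothesis gives

$$s(t,d)\le A_{2t}^{(d)}(4)\le A_{2t+1}(\max(d,4)).\tag{9}$$

With $u=A_{2t+1}(x)\ge x$, it follows that

$$G_t(x)\le u^2\le A_{2t+1}(u)\le A_{2t+2}(x).$$

Finally, (9) implies $2s(t,d)\le2A_{2t+1}(d+3)\le A_{2t+2}(d+3)$. □

**Theorem 3.** *For all $q\ge n\ge1$, there is a family $\mathcal I$ of at most $q$ intervals of $[n]$ with the following property. For every integer $\gamma\ge1$, every linear model of the $\gamma$-fold product $P_{\mathcal I}^{\gamma}$ has size at least*

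$$\gamma\,q\,\frac{\alpha(q,n)-4}{32}.$$

*The same holds after intersecting this product with the unit cube.*

*Proof.* First observe that, when instances are placed side by side, the concatenation of their admissible sequences is admissible. Indeed, a tooth can belong to another instance only as its last point, and no body contains the last point of its instance.

The result is trivial unless $\alpha=\alpha(q,n)\ge5$. Let $d=\lfloor q/n\rfloor$ and $t=\lfloor(\alpha-3)/2\rfloor\ge1$. Since $2t+2<\alpha$, Lemma 4 shows that $H(t,d)$ has fewer than $n$ points.

Obtain $\mathcal I$ by placing as many copies of $H(t,d)$ side by side as fit in $[n]$. They cover more than $n/2$ points, so they contain between $n/4$ and $n$ sources. Hence $|\mathcal I|\le dn\le q$. By Lemma 3, the total width is at least

$$\frac{t\,d\,n}4\ge\frac{t\,q}8\ge\frac{(\alpha-4)\,q}{16}.$$

By (3), the product $P_{\mathcal I}^\gamma$ is the polytope of $\gamma$ side-by-side copies of $\mathcal I$. Lemmas 1 and 2 conclude the proof. □

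### 4.4 The Cancellation Pattern

It remains to realize these intervals as windows of a reservation system.

*Proof of Theorem 1(b).* Let $n=\lfloor|B|/3\rfloor$ and $\gamma=\lfloor M/(3n)\rfloor$, so that $\gamma n\ge M/6$. Take $\mathcal I$ from Theorem 3 with $q=n$, and place $\gamma$ copies of it side by side on $[\gamma n]$. One request of each type arrives at each of the times $1,\dots,\gamma n$. The cancellations use only the bins numbered $0,\dots,n$.

- Bin 0 has a cancellation at time $i+\frac12$ for each $i\in[\gamma n]$.
- If the $j$-th interval of a copy is $[a,b]$, then bin $j$ has cancellations at times $a-\delta_j$ and $b+\delta_j$, where $\delta_j=j/(2n+2)<\frac12$.

These times are distinct, and there are at most $3\gamma n\le M$ of them. The remaining cancellations occur in bin 0 after time $\gamma n+1$.

Each arrival time is alone in a window of bin 0, so $R_{m,k}\in\{0,1\}$. Each interval of each copy is the set of arrival times in a window of another bin. Fix the variables of all other windows to zero, which adds only equations to a model. By (3), the resulting polytope is $P_{\mathcal I}^{\gamma|K|}$.

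This polytope has dimension at least $\gamma|K|n$, and the size of a linear model is at least the dimension of its polytope. Together with Theorem 3, this gives

$$N\ge\frac{|K|M}6\,\max\Big(1,\frac{\alpha(n)-4}{32}\Big).$$

Since $A_{i+1}(4)\ge8A_i(4)$ for $i\ge1$ and $|B|\le5n$, we have $\alpha(n)\ge\alpha(|B|)-1$. The result follows from the inequality $\max(1,(x-5)/32)\ge x/37$. □

## 5 Extensions

### 5.1 Integer Models

Integer variables often allow for much smaller formulations. They do not help a uniform model, which must also be correct for arbitrarily large request counts.

*Proof of Theorem 1(c).* Let $L$ be the polyhedron in $(y,z,R)$ obtained from a uniform integer model by dropping the integrality requirements. Its recession cone $L_0$ is described by the same system with the constant terms set to zero. We show that, for every integer $R\ge0$,

$$P(R)=\{y:(y,z,R)\in L_0\text{ for some real }z\}.\tag{10}$$

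This is a linear model of the same size, so part (b) applies.

Let $y\in P(R)$ be integer. For every positive integer $\lambda$, the point $\lambda(y,R)$ belongs to the projection of $L$. Hence $(y,R)$ belongs to the recession cone of this projection, which is the projection of $L_0$. Since $P(R)$ has integer vertices, it is contained in the right-hand side of (10).

Conversely, let $(y,z,R)\in L_0$ be rational, and choose a positive integer $\lambda$ that clears its denominators. The model has a solution $(0,z_0,0)$, since $0\in P(0)$. Then $(\lambda y,z_0+\lambda z,\lambda R)$ belongs to $L$ and meets the integrality requirements. It follows that $\lambda y\in P(\lambda R)$, that is, $y\in P(R)$. Rational points are dense in a rational polyhedron, which proves (10). □

### 5.2 Scheduling with Time Windows

**Corollary 1.** *Consider $n$ jobs with integer release dates and deadlines on one machine. Each of the following polytopes has worst-case extension complexity $\Theta(n\,\alpha(n))$:*

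1. *the set of processing-time vectors that admit a preemptive schedule;*
2. *the convex hull of the incidence vectors of schedulable sets, when all jobs have unit length.*

*Proof.* The release dates and deadlines define fewer than $2n$ periods. Let $R_m$ be the length of period $m$. By (3), the first polytope is the availability polytope of the jobs' windows. By flow integrality, the second is its intersection with the unit cube. Theorem 2 and the network of Section 3, without chunks, give the upper bound.

For the lower bound, apply Theorem 3 with $\lfloor n/2\rfloor$ points and at most as many intervals. Create one job for each interval and each singleton. Add arbitrary jobs to reach $n$, and fix their variables to zero. □

## 6 Conclusion

This paper determined, up to a constant factor, the worst-case size of the availability constraints in reservation systems with cancellations. A network derived from range queries reduces the sizes $\Theta(M|B|)$ and $\Theta(M^2)$ per type to $O(M\alpha(|B|))$. No exact linear model and no uniform integer model improves on this order of growth. Linear size is possible in expectation for uniformly random cancellations, and for every pattern when only the optimal value of $(IP_2)$ must be preserved.

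Since $\alpha(|B|)\le3$ for any realistic number of bins, the interest of the lower bound is structural: in the worst case, arbitrary linear programs describe time windows no more compactly than networks of unions, up to a constant factor. The network model was not evaluated experimentally, and its effect on solution times remains open.
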